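# A Short Proof of the Recovery Bound for Core Tensor Trace-Norm Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Shang, Fan, Cheng, and Cheng showed that core tensor trace-norm minimization (CTNM) is stable given $O((R^N+NRI)\log\sqrt{I^N})$ random entries of an $N$th-order $I\times\cdots\times I$ tensor. Their proof builds nets for the Tucker factors, controls perturbations, and applies a concentration inequality at every net point. We give a self-contained proof that needs none of these steps. Certain products over the observed entries lie in a linear space of controlled dimension, so a single use of Markov's inequality handles all low-rank tensors together. The argument also improves the exponent of the sampling term from $1/4$ to $1/2$, with explicit constants. The original proof uses an entrywise bound on the recovered tensor that the printed statement omits, and we show that this hypothesis is necessary.**

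***Index Terms*— Dimension counting, low-rank tensor, recovery bound, tensor completion, trace-norm minimization, Tucker decomposition.**

## I. Introduction

Low-rank tensor completion estimates a multiway array from a small part of its entries. Liu *et al.* [1], [2] proposed the CTNM model for this task, which fits a Tucker decomposition and penalizes the trace norm of its small core. Their main guarantee [1, Th. 6] bounds the root mean square error (RMSE) at a Karush–Kuhn–Tucker (KKT) point. Its difficult part is a partial observation theorem [1, Th. 5]: the errors on the observed entries and on all entries are close, uniformly over bounded low-rank tensors.

The proof in [1] follows Wang and Xu [3], who treated matrices. It covers the core and the orthonormal factors by volumetric nets [4], and combines these through a perturbation lemma [5]. It then applies Serfling's inequality [6] with a union bound, and transfers the estimate from the net to the whole class.

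Related uniform bounds have been obtained in other ways. Srebro *et al.* [7], Nickel and Tresp [8], and Khavari and Rabusseau [9] count sign patterns of polynomials, which requires Warren's theorem. Foygel and Srebro [10] obtain fast rates for matrices from Rademacher complexity bounds for smooth losses. The closest work in spirit is that of Zhang and Kileel [11] on sketching. They replace nets by norming sets, whose size is controlled by dimensions of polynomial spaces, and then apply a tail bound and a union bound.

In this paper, we apply the dimension count directly to functions of the sample, so no finite set of tensors has to be selected. The contributions are:

1. a proof of the partial observation theorem from a count of monomials and the inequalities of Cauchy–Schwarz, Markov, and the means;
2. the recovery bound of [1] with $C=4$, as a consequence of a sharper bound valid at every KKT point;
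3. an example showing that the entrywise hypothesis used in [1] cannot be dropped.

The individual ideas have precedents. Rónyai *et al.* [12] bounded the number of zero patterns by the dimension of a span of products of polynomials, and Yan *et al.* [13] applied their bound to identifiability in matrix completion. Our Cauchy–Schwarz step is the extremal property of the Christoffel function [14]. Paying a dimension factor for uniformity is also the idea of the postselection technique [15]. The final optimization is a form of the Chernoff–Hoeffding method [16]. The reduction of the recovery bound to partial observation is that of [1] and [3]. We have not found the present combination in earlier work.

Section II fixes notation and recalls the bound of [1]. Section III gives the guarantees, and Section IV concludes.

## II. Notation and Background

### A. Tensors and Sampling

Tensors are real, of order $N$, and of size $I\times\cdots\times I$, except for cores, which have size $R\times\cdots\times R$. The entries of $\mathcal X$ are $x_a$ for $a\in\{1,\ldots,I\}^N$, and $\|\mathcal X\|_\infty=\max_a|x_a|$. Given a core $\mathcal G$ and matrices $U_n\in\mathbb R^{I\times R}$, the tensor $\mathcal X=[\![\mathcal G;U_1,\ldots,U_N]\!]$ has entries

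$$x_a=\sum_{j_1,\ldots,j_N}g_{j_1\cdots j_N}(U_1)_{a_1j_1}\cdots(U_N)_{a_Nj_N}.\tag{1}$$

These tensors form the set $\mathcal S_R$ of all tensors of multilinear rank at most $(R,\ldots,R)$. We impose no norm constraint on $\mathcal S_R$.

The observed set $\Omega$ is uniformly distributed over the index sets of a given size $m\ge1$, and $\mathcal P_\Omega$ sets the other entries to zero. Logarithms are natural. We write

$$d=R^N+NRI,\qquad \rho=\frac{d\log\sqrt{I^N}}{m}.$$

Thus (1) is a polynomial in $d$ parameters, of degree at most one in each. For a data tensor $\mathcal T$ with entries $t_a$, the actual and empirical losses are

$$\mathcal L(\mathcal X)=\frac{\|\mathcal T-\mathcal X\|_F}{\sqrt{I^N}},\qquad \widehat{\mathcal L}(\mathcal X)=\frac{\|\mathcal P_\Omega(\mathcal T-\mathcal X)\|_F}{\sqrt m}.$$

### B. CTNM Model

Let $\|\mathcal G\|_*$ be the average of the trace norms of the $N$ unfoldings of $\mathcal G$, each of size $R\times R^{N-1}$. The noisy CTNM model [1, eq. (7)] is

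$$\min_{\mathcal G,\ U_n^TU_n=I_R}\ \|\mathcal G\|_*+\frac\lambda2\|\mathcal P_\Omega(\mathcal T-\mathcal X)\|_F^2,\qquad \mathcal X=[\![\mathcal G;U_1,\ldots,U_N]\!].\tag{2}$$

Our guarantee uses only the KKT condition for the core:

$$\mathcal H:=\lambda[\![\mathcal P_\Omega(\mathcal T-\mathcal X);U_1^T,\ldots,U_N^T]\!]\in\partial\|\mathcal G\|_*.\tag{3}$$

### C. Existing Recovery Bound

Suppose that $\mathcal T=\mathcal D+\mathcal E$, where $\mathcal D$ is the true tensor and the noise $\mathcal E$ is independent of $\Omega$. In [1], $\mathcal D$ has low rank and $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries. Put $\mathcal P_S(\mathcal Y)=[\![\mathcal Y;U_1U_1^T,\ldots,U_NU_N^T]\!]$ and

$$\mathrm{RMSE}=\frac{\|\mathcal D-\mathcal X\|_F}{\sqrt{I^N}},\qquad C_1=\frac{\|\mathcal P_S\mathcal P_\Omega(\mathcal T-\mathcal X)\|_F}{\|\mathcal P_\Omega(\mathcal T-\mathcal X)\|_F}.$$

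Theorem 6 of [1] concerns KKT points of (2) with $\lambda=\sqrt R/\|\mathcal P_\Omega(\mathcal E)\|_F$. It asserts that, for an absolute constant $C$ and with probability at least $1-2e^{-I}$,

$$\mathrm{RMSE}\le\frac{\|\mathcal E\|_F}{\sqrt{I^N}}+C\beta\rho^{1/4}+\frac{\|\mathcal P_\Omega(\mathcal E)\|_F}{C_1\sqrt m}.\tag{4}$$

We read the last term as $+\infty$ if $C_1=0$, and as zero if $\mathcal P_\Omega(\mathcal T-\mathcal X)=0$.

Here $\beta$ must bound the entries of both $\mathcal T$ and $\mathcal X$. The printed statement only sets $\beta=\|\mathcal T\|_\infty$, but its proof applies [1, Th. 5], which assumes $\|\mathcal X\|_\infty\le\beta$. Proposition 1 shows that (4) is false if this assumption is omitted.

## III. Recovery Guarantees

### A. Partial Observation Theorem

*Theorem 1:* Fix $\mathcal T$ and $0<\delta<1$, and let $K=(2m+1)^{d+1}$. With probability at least $1-\delta$, every $\mathcal X\in\mathcal S_R$ satisfies

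$$|\mathcal L(\mathcal X)-\widehat{\mathcal L}(\mathcal X)|\le\|\mathcal T-\mathcal X\|_\infty\sqrt{\frac{\log(K/\delta)}{m}}.\tag{5}$$

We need Maclaurin's classical inequality [17], and include its usual proof.

*Lemma 1:* If the numbers $y_a\ge0$ have mean $\bar y$ over all indices, then $\mathbb E\prod_{a\in\Omega}y_a\le\bar y^{\,m}$.

*Proof:* Unless all the numbers equal $\bar y$, choose $y_a<\bar y<y_{a'}$. As a function of this pair, the expectation is $c_0+c_1(y_a+y_{a'})+c_2y_ay_{a'}$ with $c_2\ge0$. Replacing the pair by $\bar y$ and $y_a+y_{a'}-\bar y$ preserves its sum and increases its product. After finitely many replacements, all the numbers equal $\bar y$. ∎

*Proof of Theorem 1:* For $\mathcal X\in\mathcal S_R$ and $\theta\in\mathbb R$, consider the following function of the sample:

$$f_{\mathcal X,\theta}(\Omega)=\prod_{a\in\Omega}\bigl(1+\theta(t_a-x_a)^2\bigr).$$

*Step 1: One event for all tensors.* Using (1), expand the product as a polynomial in $\theta$ and the $d$ Tucker parameters. Each variable has degree at most $2m$, so there are $K$ possible monomials, and their coefficients depend only on $\Omega$. Hence all the $f_{\mathcal X,\theta}$ lie in the span of $K$ fixed functions of $\Omega$.

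Let $e_1,\ldots,e_k$ be an orthonormal basis of this span for the inner product $\mathbb E[fg]$. Then $\mathbb E\sum_je_j^2=k\le K$. By Markov's inequality, with probability at least $1-\delta$ the realized sample $\Omega_0$ satisfies $\sum_je_j(\Omega_0)^2\le K/\delta$. Fix such an $\Omega_0$. For every $f=\sum_jc_je_j$ in the span, Cauchy–Schwarz gives

$$f(\Omega_0)^2\le\sum_jc_j^2\sum_je_j(\Omega_0)^2\le\frac K\delta\,\mathbb Ef^2.\tag{6}$$

We may therefore choose $\mathcal X$ and $\theta$ after $\Omega_0$ is known.

*Step 2: Choice of $\theta$.* Let $\mathcal X\in\mathcal S_R$ and $b=\|\mathcal T-\mathcal X\|_\infty$. We may assume $b>0$. The numbers $z_a=(t_a-x_a)^2/b^2$ lie in $[0,1]$. Their means over all indices and over $\Omega_0$ are $u^2$ and $v^2$, where $u=\mathcal L(\mathcal X)/b>0$ and $v=\widehat{\mathcal L}(\mathcal X)/b$.

For $s>0$, take $\theta=(s-1)/b^2$, so that $f=f_{\mathcal X,\theta}$ has factors $1-z_a+sz_a$. Comparing the geometric, arithmetic, and quadratic means of $1$ and $s$, with weights $1-z_a$ and $z_a$, we have

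$$s^{2z_a}\le(1-z_a+sz_a)^2\le1-z_a+s^2z_a.$$

Use the first inequality on the left of (6), and the second with Lemma 1 on the right. This gives

$$s^{2mv^2}\le\frac K\delta\bigl(1+(s^2-1)u^2\bigr)^m\le\frac K\delta\,e^{m(s^2-1)u^2}.$$

Taking logarithms and using $\log s\ge1-1/s$, we obtain

$$2v^2\Bigl(1-\frac1s\Bigr)+(1-s^2)u^2\le\frac{\log(K/\delta)}m.$$

If $v>0$, the left side equals $(u-v)^2$ at $s=v/u$. If $v=0$, it tends to $(u-v)^2$ as $s\to0$. This proves (5). ∎

*Corollary 1:* Fix $\mathcal T$. With probability at least $1-e^{-I}$, every $\mathcal X\in\mathcal S_R$ satisfies

$$|\mathcal L(\mathcal X)-\widehat{\mathcal L}(\mathcal X)|\le\|\mathcal T-\mathcal X\|_\infty\min\{1,4\sqrt\rho\}.\tag{7}$$

If $\|\mathcal T\|_\infty,\|\mathcal X\|_\infty\le\beta$, the right side is at most $4\beta\rho^{1/4}$, which gives [1, Th. 5].

*Proof:* If $I=1$, the two losses coincide. Otherwise $2m+1\le I^{3N}$ and $I\le d\le2d\log I^N$. With $\delta=e^{-I}$, it follows that

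$$\log(K/\delta)=(d+1)\log(2m+1)+I\le8d\log I^N=16m\rho.$$

Both losses also lie in $[0,\|\mathcal T-\mathcal X\|_\infty]$, so (7) holds. The last assertion follows from $\min\{1,y\}\le\sqrt y$ and $\|\mathcal T-\mathcal X\|_\infty\le2\beta$. ∎

*Remark 1:* The total degree of $f_{\mathcal X,\theta}$ is at most $(2N+3)m$. The same proof therefore allows

$$K=\binom{(2N+3)m+d+1}{d+1}\le\Bigl(e+\frac{e(2N+3)m}{d+1}\Bigr)^{d+1}.$$

Thus $O(d\log(2N))$ observations make the gap in (5) at most any fixed fraction of $\|\mathcal T-\mathcal X\|_\infty$, with probability at least $1-e^{-I}$. This agrees with the order of the pseudo-dimension bound in [9].

### B. Recovery Bound

*Theorem 2:* Let $\mathcal T=\mathcal D+\mathcal E$, where $\mathcal D$ is fixed, $\mathcal E$ is independent of $\Omega$, and $\mathcal P_\Omega(\mathcal E)\ne0$ almost surely. Set $\lambda=\sqrt R/\|\mathcal P_\Omega(\mathcal E)\|_F$. With probability at least $1-e^{-I}$, every KKT point of (2) satisfies

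$$\mathrm{RMSE}\le\frac{\|\mathcal E\|_F}{\sqrt{I^N}}+\|\mathcal T-\mathcal X\|_\infty\min\{1,4\sqrt\rho\}+\frac{\|\mathcal P_\Omega(\mathcal E)\|_F}{C_1\sqrt m}.\tag{8}$$

On the same event, (4) holds with $C=4$ whenever $\beta$ bounds the entries of $\mathcal T$ and $\mathcal X$.

The short deduction from Corollary 1 is given in Appendix A.

*Remark 2:* Inequality (8) needs no advance bound on $\mathcal X$ and no Gaussian assumption. Since only (3) is used, it also holds for the graph regularized model [1, eq. (8)], whose extra term does not involve the core.

The next result shows that the dependence on the entries of $\mathcal X$ is unavoidable. It is proved in Appendix B and plays no part in the proof of Theorem 2.

*Proposition 1:* Let $N\ge2$, let $I$ be even, and take $R=1$ and $m=3I^N/4$. For every $C>0$, there are a rank-one tensor $\mathcal D$ and a Gaussian noise level $\sigma>0$ with the following property. With probability at least $3/8>2e^{-I}$, problem (2) with $\lambda=1/\|\mathcal P_\Omega(\mathcal E)\|_F$ has a KKT point that violates (4) for $\beta=\|\mathcal T\|_\infty$.

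## IV. Conclusion and Future Work

We proved the CTNM recovery bound, in a sharper form, by counting the monomials in a product over the sample. The partial observation theorem uses only the fact that tensor entries are low-degree polynomials in few parameters. Its proof therefore also applies to unequal mode sizes and to other polynomial tensor formats. A remaining question is when the particular KKT point computed by the algorithm of [1] has entries comparable to those of the data.

## Appendix A: Proof of Theorem 2

Condition on $\mathcal E$. Then $\mathcal T$ is fixed and $\Omega$ is still uniform, so (7) holds with probability at least $1-e^{-I}$.

At a KKT point, $\mathcal H$ in (3) is a subgradient. Each of its unfoldings has $R$ rows, so

$$\|\mathcal H\|_F^2\le\|\mathcal G+\mathcal H\|_*-\|\mathcal G\|_*\le\|\mathcal H\|_*\le\sqrt R\,\|\mathcal H\|_F.$$

Hence $\|\mathcal H\|_F\le\sqrt R$. Since $\lambda\mathcal P_S\mathcal P_\Omega(\mathcal T-\mathcal X)=[\![\mathcal H;U_1,\ldots,U_N]\!]$ and the $U_n$ have orthonormal columns,

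$$C_1\sqrt m\,\widehat{\mathcal L}(\mathcal X)=\|\mathcal P_S\mathcal P_\Omega(\mathcal T-\mathcal X)\|_F=\frac{\|\mathcal H\|_F}\lambda\le\|\mathcal P_\Omega(\mathcal E)\|_F.\tag{9}$$

Thus $\widehat{\mathcal L}(\mathcal X)$ is at most the last term of (8). This is also true in the two degenerate cases described after (4). By the triangle inequality,

$$\mathrm{RMSE}\le\frac{\|\mathcal E\|_F}{\sqrt{I^N}}+|\mathcal L(\mathcal X)-\widehat{\mathcal L}(\mathcal X)|+\widehat{\mathcal L}(\mathcal X).$$

Corollary 1 now gives both assertions. ∎

## Appendix B: Proof of Proposition 1

Let $\mathcal D$ be the indicator tensor of the block $B=\{1,2\}^2\times\{1\}^{N-2}$. Exactly three entries of $B$ are observed with probability

$$\prod_{j=0}^2\frac{m-j}{I^N-1-j}\ge\frac{27}{64}.$$

Fix such a sample, and write $x_{ij}$ for the entries of $\mathcal X$ in $B$. By symmetry, assume that the entry $(1,1)$ is missing. Choose $A>\sqrt{I^N}(5+2C\rho^{1/4})$. Let $F$ be the closed set of tensors in $\mathcal S_1$ with $x_{11}\le-A$, and let $F_0$ be its subset with $x_{11}=-A$.

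On $F_0$, the relation $x_{11}x_{22}=x_{12}x_{21}$ gives

$$\|\mathcal P_\Omega(\mathcal X-\mathcal D)\|_F^2\ge(x_{12}-1)^2+(x_{21}-1)^2+(1+x_{12}x_{21}/A)^2.$$

The right side always exceeds $1$. If either variable is negative, or both are positive, one term exceeds $1$. If either is zero, two terms equal $1$. The right side is also continuous and coercive, so it attains its minimum. Hence there is $\eta\in(0,1]$, depending only on $A$, such that $\|\mathcal P_\Omega(\mathcal X-\mathcal D)\|_F\ge1+4\eta$ on $F_0$.

Let $w=\max\{A,1/\eta\}$, and let $\mathcal Y$ vanish outside $B$ and equal

$$\begin{pmatrix}-w&1\\1&-1/w\end{pmatrix}$$

on $B$. Then $\mathcal Y\in F$ and $\|\mathcal P_\Omega(\mathcal Y-\mathcal D)\|_F\le1+\eta$.

For $R=1$, the objective of (2) is $\Phi(\mathcal X)=\|\mathcal X\|_F+\frac\lambda2\|\mathcal P_\Omega(\mathcal X-\mathcal T)\|_F^2$. Suppose that $\|\mathcal E\|_F\le\epsilon\le\eta$, so that $\lambda\ge1/\epsilon$. If $\epsilon$ is small enough in terms of $A$, then

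$$\Phi(\mathcal Y)\le\|\mathcal Y\|_F+\frac\lambda2(1+2\eta)^2<\frac\lambda2(1+3\eta)^2\le\inf_{F_0}\Phi.\tag{10}$$

The continuous coercive function $\Phi$ has a minimizer $\mathcal X$ on $F$, and (10) forces $x_{11}<-A$. Its factors are therefore a local minimizer of (2). They form a KKT point, because the core is nonzero, the objective is smooth there, and the unit-sphere constraints are regular.

The core is a nonzero scalar, so $|\mathcal H|=1$ and (9) is an equality. The last term of (4) thus equals $\widehat{\mathcal L}(\mathcal X)$, which is at most $1+3\eta\le4$ by (10). The first term is at most $1$, and $\|\mathcal T\|_\infty\le2$. The right side of (4) is consequently at most $5+2C\rho^{1/4}$, whereas $\mathrm{RMSE}\ge A/\sqrt{I^N}$ is larger.

Finally, choose $\sigma>0$ so small that $\|\mathcal E\|_F\le\epsilon$ with probability at least $8/9$. By independence, the violation occurs with probability at least $(27/64)(8/9)=3/8$. ∎

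## References

[1] Y. Liu, F. Shang, W. Fan, J. Cheng, and H. Cheng, "Generalized higher order orthogonal iteration for tensor learning and decomposition," *IEEE Trans. Neural Netw. Learn. Syst.*, 2016, doi: 10.1109/TNNLS.2015.2496858.

[2] Y. Liu, F. Shang, W. Fan, J. Cheng, and H. Cheng, "Generalized higher-order orthogonal iteration for tensor decomposition and completion," in *Proc. Adv. Neural Inf. Process. Syst.*, 2014, pp. 1763–1771.

[3] Y.-X. Wang and H. Xu, "Stability of matrix factorization for collaborative filtering," in *Proc. 29th Int. Conf. Mach. Learn.*, 2012, pp. 417–424.

[4] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, pp. 2342–2359, 2011.

[5] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. 31st Int. Conf. Mach. Learn.*, 2014, pp. 73–81.

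[6] R. J. Serfling, "Probability inequalities for the sum in sampling without replacement," *Ann. Statist.*, vol. 2, no. 1, pp. 39–48, 1974.

[7] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. Adv. Neural Inf. Process. Syst.*, 2004.

[8] M. Nickel and V. Tresp, "An analysis of tensor models for learning on structured data," in *Proc. ECML PKDD*, 2013.

[9] B. Khavari and G. Rabusseau, "Lower and upper bounds on the pseudo-dimension of tensor network models," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[10] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," in *Proc. Conf. Learn. Theory*, 2011, arXiv:1102.3923.

[11] Y. Zhang and J. Kileel, "Norming sets for tensor and polynomial sketching," arXiv:2506.05174, 2025.

[12] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, no. 3, pp. 717–735, 2001.

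[13] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[14] P. Nevai, "Géza Freud, orthogonal polynomials and Christoffel functions. A case study," *J. Approx. Theory*, vol. 48, no. 1, pp. 3–167, 1986.

[15] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, vol. 102, Art. no. 020504, 2009.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1952.
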